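# How Much Independence Does Stochastically Dominant Peer Prediction Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A peer prediction mechanism is *SD-truthful* if honest reporting is optimal for every increasing utility of the score. Zhang, Xu, Pennock and Schoenebeck obtain this guarantee on $n$ independent questions, with sensitivity of order $\sqrt n$, by *partition rounding*. A mechanism that is truthful only in expectation reaches the same order with pairwise independent questions. We ask how much independence the stronger guarantee needs.

Suppose that the questions are $k$-wise independent and that the agent's effort on each is at least $\gamma\ge0$. For any number of signals, we prove that the best sensitivity of an SD-truthful mechanism is
$$\Theta\Big(\min\big\{\sqrt n,\ k+\gamma^{1/q}\sqrt{kn}\big\}\Big),\qquad q=2\lfloor k/2\rfloor .$$
Two new rounding reductions attain this bound. Without an effort floor, SD-truthfulness costs a factor of order $\sqrt n$ under pairwise independence, and partition rounding is quadratically suboptimal in $k$. When dependence is described by a graph, we show that exact optimality of partition rounding characterizes the perfect graphs.

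## 1 Introduction

Peer prediction rewards unverifiable reports by comparing them with the reports of another agent [10]. Its usual guarantee concerns the expected score. This says little about a worker who is paid a threshold bonus or a student who receives a letter grade. Zhang et al. [19] therefore require the truthful score to dominate every other score stochastically. They compare such mechanisms by *sensitivity*, the response of the mean score to effort divided by its standard deviation.

Their two reductions behave very differently. *Direct rounding* replaces the final score by one lottery and has constant sensitivity. *Partition rounding* replaces each individual score by a lottery and averages the results, which gives sensitivity of order $\sqrt n$.

The second reduction assumes that all questions are mutually independent. In practice, questions share passages, prompts and model responses. Such dependence does not affect the truthfulness of an average score, because expectation is linear. It does affect the tails of the score, and an agent who is aiming for a bonus can exploit this. **How sensitive can an SD-truthful mechanism be when only limited independence can be assumed?**

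### 1.1 Our Results

Our main result is **a tight bound for $k$-wise independent questions** (Theorem 5.3). Its constants are uniform in $n$, $k$ and the effort floor $\gamma$. The upper bound covers every mechanism, including those that know the information structure.

One consequence is that **direct rounding cannot be improved by more than a constant under pairwise independence** when $\gamma=0$. The unrounded average is truthful in the same setting and has sensitivity $\Theta(\sqrt n)$. Recovering this order with SD-truthfulness takes $k=\Theta(\sqrt n)$.

On the positive side, **we introduce two reductions that together meet the bound**. *Polynomial rounding* has sensitivity of order $\min\{k,\sqrt n\}$, where partition rounding gives $\sqrt k$. *Heavy-tailed rounding* makes use of an effort floor. With a constant floor, it reaches order $\sqrt n$ from pairwise independence alone.

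Lastly, we consider a graph whose edges mark possible dependence. **Partition rounding is exactly optimal on all induced subgraphs, for all symmetric information structures, if and only if the graph is perfect** (Theorem 6.2). On almost every graph it is quadratically suboptimal (Theorem 6.3).

| Assumption on the questions | Optimal sensitivity | Attained by |
|---|---|---|
| No independence | $\Theta(1)$ | Direct rounding [19] |
| Pairwise or 3-wise independence | $\Theta(1+\sqrt{\gamma n})$ | Direct or heavy-tailed rounding |
| $k$-wise independence, $\gamma=0$ | $\Theta(\min\{k,\sqrt n\})$ | Polynomial rounding |
| Perfect graph, $\gamma=0$ | $\Theta(\sqrt\alpha)$ | Partition rounding [19] |
| Almost every graph, $\gamma=0$ | $\Theta(\alpha)$ | A variant of polynomial rounding |

*Table 1: The best sensitivity of SD-truthful mechanisms. Here $\alpha$ is the independence number of the graph.*

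## 2 Related Work

The closest work is [19], which introduces SD-truthfulness and the two reductions for i.i.d. questions. Binary lotteries appear in peer prediction as early as [10]. Chen et al. [3] prove SD-truthfulness of a Kendall tau score for rankings. Its pairwise comparisons are dependent, but their joint law is assumed to be order consistent. Other work allows strategies that depend on several tasks while keeping the tasks independent [5, 18]. We know of no earlier bound on the sensitivity of SD-truthful mechanisms under limited independence.

The two extremes of our problem have relatives elsewhere. Azrieli, Chambers and Healy [1] show that paying for one random decision is essentially the only incentive-compatible way to run an experiment under monotone preferences. Our case $k=1$ is similar in spirit. For forecasting competitions, Witkowski et al. [17] use one lottery for correlated events and one lottery per event for independent events. Frongillo et al. [6] obtain approximate truthfulness under block correlation. Our guarantees are exact.

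We borrow several tools.

- The duality between bounded independence and polynomials is standard [2]. O'Donnell and Zhao [13] combine it with hypercontractivity, as we do in Appendix A.3.
- Derivative bounds for polynomials enter as in Nisan and Szegedy [11].
- The Legendre kernel in Section 5.1 comes from approximation theory [4].
- Section 5.2 draws on band-limited smoothing [8], and on the discovery that heavy-tailed noise can turn a comparison of means into stochastic dominance [15].

## 3 Model

Alice and Bob answer $n$ questions. On question $j$ they observe a pair of signals $W_j=(X_j,Y_j)\in\Sigma^2$, where $|\Sigma|=c\ge2$. Fix a distribution $J$ on $\Sigma^2$ with positive entries and marginals $M^a,M^b$. Let $M=M^a\otimes M^b$ and $\Delta=J-M$. We assume that no row of $\Delta$ is zero, so each of Alice's signals is informative.

As in [19], effort $u\in[0,1]$ produces the joint distribution
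$$J_u=M+u\Delta .$$
This matrix is nonnegative exactly for $u$ in an interval $[e_-,e_+]$ with $e_-<0<1<e_+$. We call $J$ *symmetric* if it spreads a mass $a\in(1/c,1)$ evenly over the diagonal and the rest evenly off the diagonal.

Let $\mathcal I$ be a family of subsets of $[n]$ that contains the singletons and is closed under taking subsets. The class $\mathcal E(\mathcal I,\gamma)$ consists of the laws of $(W_1,\dots,W_n)$ such that

- each $W_j$ has law $J_{u_j}$ for some $u_j\in[\gamma,1]$, and
- for every $I\in\mathcal I$, the pairs $(W_j)_{j\in I}$ are mutually independent.

We call these laws *environments*. We study the family $\mathcal I_k$ of sets of size at most $k$, and the family $\mathcal I_G$ of independent sets of a graph $G$.

### 3.1 Truthful Guarantees

Bob reports truthfully. Alice's strategy $\theta=(\theta_1,\dots,\theta_n)$ applies a random map $\theta_j$ to $X_j$, with independent randomness across questions. Truth-telling is denoted by $\tau$. A mechanism maps the reports to a random score $S$ of finite variance.

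**Definition 3.1.** A mechanism is *SD-truthful on $\mathcal E$* if $\Pr[S(\tau)>t]\ge\Pr[S(\theta)>t]$ for every environment in $\mathcal E$, every $\theta$ and every $t$.

Our reductions start from a score for one question, for which we use a spherical rule.

**Lemma 3.2.** There are $s:\Sigma^2\to[0,1]$ and $\beta>0$ with the following properties. The mean $p(u)=\mathbb E_{J_u}s$ is affine with slope $p'>0$. For every random map $\theta_j$, the loss $\ell(x,y)=s(x,y)-\mathbb E\,s(\theta_j(x),y)$ satisfies
$$\mathbb E_{J_u}\ell\ge\beta u\|\ell\|_\infty\qquad(0\le u\le1).$$
For symmetric $J$, one can take the output agreement score $s(x,y)=\mathbf 1[x=y]$.

The proof is in Appendix A.1. We write $Z_j$ for a bit that equals $1$ with probability given by $s$ at the reports on question $j$, drawn with fresh randomness. Let $\bar Z=\frac1n\sum_jZ_j$.

### 3.2 Sensitivity

We keep the benchmark of [19]. Let $S(e)$ be the truthful score when the questions are i.i.d. with law $J_e$. The *sensitivity* is
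$$\delta(e)=\frac{\frac{d}{de}\mathbb E\,S(e)}{\operatorname{std}S(e)},$$
with $\delta(e)=0$ for a constant score.

Throughout, $e\in(0,1)$ is fixed and $0\le\gamma\le e/2$. Let $\delta^*(\mathcal I,\gamma)$ be the supremum of $\delta(e)$ over mechanisms that are SD-truthful on $\mathcal E(\mathcal I,\gamma)$. The letter $C$ denotes a constant that may change from line to line. All constants depend only on $J$ and $e$.

By the Cramér–Rao inequality, every mechanism satisfies
$$\delta(e)\le\Big(n\sum_w\Delta(w)^2/J_e(w)\Big)^{1/2}=O(\sqrt n).\tag{1}$$
The unrounded average of the scores $s$ attains this order and is truthful in expectation in every environment. Its mean and variance are the same under pairwise independence as under full independence.

## 4 Prior Reductions Under Dependence

We begin with a sufficient condition that covers both reductions of [19].

**Lemma 4.1.** Suppose that the score is drawn from $Z=(Z_1,\dots,Z_n)$ with $\Pr[S>t\mid Z=z]=H_t(z)$. Suppose that each $H_t$ is nondecreasing on $\{0,1\}^n$ and is a linear combination of monomials $\prod_{j\in I}z_j$ with $I\in\mathcal I$. Then the mechanism is SD-truthful on $\mathcal E(\mathcal I,0)$.

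*Proof.* Under any strategy, the bits in a set $I\in\mathcal I$ are independent. Hence $\Pr[S>t]=H_t(\mathbb EZ_1,\dots,\mathbb EZ_n)$. The multilinear polynomial $H_t$ is nondecreasing on $[0,1]^n$, and truth-telling maximizes every $\mathbb EZ_j$. ∎

Direct rounding awards $1$ with probability $\bar Z$, so it needs no independence. Partition rounding on a set $I$ awards the average of $(Z_j)_{j\in I}$. It is SD-truthful if $I\in\mathcal I$, and its sensitivity is
$$p'\sqrt{\frac{|I|}{p(e)(1-p(e))}}.\tag{2}$$

**Can partition rounding use a set outside $\mathcal I$?** It already fails on three pairwise independent questions.

**Example 4.2.** Alice's signals are three independent uniform bits. Independently of them, Bob agrees on all three questions with probability $0.12$, on exactly a given two with probability $0.24$ for each pair, and on none with probability $0.16$. The questions are pairwise independent, each with agreement probability $0.6$. By reversing all her answers, Alice raises her chance of a perfect score from $0.12$ to $0.16$.

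In fact, the restriction on monomials is necessary for every mechanism. Let $g_t(u_1,\dots,u_n)$ be the probability that $S>t$ when the report pairs are independent with laws $J_{u_1},\dots,J_{u_n}$. This is a multilinear polynomial.

**Proposition 4.3.** If a mechanism is SD-truthful on $\mathcal E(\mathcal I,0)$, then every monomial of $g_t$ is indexed by a member of $\mathcal I$.

*Proof.* Say that Alice *guesses* on a question if she reports a fresh sample from $M^a$. As a linear operation on measures, guessing fixes $M$ and sends $\Delta$ to zero.

Let $U\notin\mathcal I$. For small $\eta>0$ and any efforts $u_i\in[0,1]$ outside $U$, consider
$$\big(M^{\otimes U}\pm\eta\,\Delta^{\otimes U}\big)\otimes\bigotimes_{i\notin U}J_{u_i}.$$
Every $I\in\mathcal I$ misses an element of $U$, so the perturbation has zero marginal on $I$. Both laws are therefore environments. Guessing on a question in $U$ removes the perturbation and lowers $\Pr[S>t]$ by $\pm\eta\,\partial_Ug_t$. Both quantities must be nonnegative, so $\partial_Ug_t=0$. ∎

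Partition rounding on $I$ gives its top score with probability $\prod_{j\in I}p(u_j)$. For $\gamma=0$, it is thus SD-truthful exactly when $I\in\mathcal I$. Under $k$-wise independence, this limits its sensitivity to $\Theta(\sqrt k)$.

## 5 Rounding Reductions for $k$-wise Independent Questions

### 5.1 Polynomial Rounding

Lemma 4.1 lets us use all $n$ bits, provided that each tail probability has degree at most $k$. We arrange this by adding noise with a polynomial density.

Let $m$ be the largest even integer with $2m-3\le k$, so that $m\ge2$ and $2m\ge k$. Let $P_m$ be the Legendre polynomial of degree $m$ and $\xi$ its smallest positive zero. It is known that $\xi\le\pi/(2m)$ [16, §6.21]. Draw $N$ from the density on $[-1,1]$ given by
$$K(v)\ \propto\ \Big(\frac{P_m(v)}{v^2-\xi^2}\Big)^2 .$$
*Polynomial rounding* awards $\bar Z+N$, clipped to $[0,1]$.

**Proposition 5.1.** Polynomial rounding is SD-truthful on $\mathcal E(\mathcal I_k,0)$, and at every effort level
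$$\delta(e)\ge\frac{p'}{6\sqrt{1/(4n)+\pi^2/k^2}}.$$

*Proof.* The density $K$ is an even polynomial of degree at most $k-1$. Let $F(v)=\int_{-1}^vK$. For $t\in[0,1)$, we have $\Pr[S>t\mid Z]=F(\bar Z-t)$, which is nondecreasing and has degree at most $k$. The other tails are constant, so Lemma 4.1 applies.

Since $P_m$ is orthogonal to the polynomial $P_m/(v^2-\xi^2)$, we have $\int_{-1}^1(v^2-\xi^2)K=0$. Thus $\operatorname{Var}N=\xi^2\le\pi^2/k^2$. Clipping is 1-Lipschitz, so $\operatorname{Var}S\le1/(4n)+\pi^2/k^2$.

Let $\phi(v)$ be the mean of $v+N$ after clipping. On $[0,1]$,
$$\phi'(v)=\Pr[-v<N<1-v]\ge\tfrac12\Pr[|N|<\tfrac12]\ge\tfrac16 .$$
The last step holds for $m=2$ because $N$ is uniform, and for $m\ge4$ by Chebyshev's inequality. With $B\sim\mathrm{Bin}(n-1,p(e))$, we get
$$\tfrac d{de}\mathbb ES=p'n\,\mathbb E\big[\phi(\tfrac{B+1}n)-\phi(\tfrac Bn)\big]\ge p'/6.\qquad∎$$

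This reduction applies to any truthful individual score in $[0,1]$. Its score distribution in a $k$-wise independent environment is exactly the same as under full independence.

### 5.2 Heavy-Tailed Rounding

Proposition 4.3 uses questions on which Alice is indifferent between answering and guessing. An effort floor makes her preference strict, and this slack can absorb a small error in a polynomial approximation.

Let $k\ge2$, $q=2\lfloor k/2\rfloor$ and $\gamma>0$. Draw $N$ from the density on $\mathbb R$ given by
$$f(v)\ \propto\ \frac{\cosh1-\cos v}{1+v^2},\qquad\text{and set}\qquad\sigma=\max\Big\{\frac1{\sqrt n},\ \frac{C_0}{\gamma^{1/q}\sqrt{qn}}\Big\}.$$
*Heavy-tailed rounding* awards $1$ if $\bar Z+\sigma N>p(e)$, and $0$ otherwise.

**Proposition 5.2.** For a large enough constant $C_0$, heavy-tailed rounding is SD-truthful on $\mathcal E(\mathcal I_k,\gamma)$ and has $\delta(e)=\Omega(1/\sigma)$.

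The proof is in Appendix A.2. The density $f$ extends to an entire function, which makes its Taylor remainders small. Its slow decay keeps them small relative to $f$ itself, even far into the tails.

### 5.3 The Optimal Sensitivity

Up to a constant factor, the better of these two reductions is the best possible mechanism.

**Theorem 5.3.** Let $1\le k\le n$, $0\le\gamma\le e/2$ and $q=2\lfloor k/2\rfloor$. Then
$$\delta^*(\mathcal I_k,\gamma)=\Theta\Big(\min\big\{\sqrt n,\ k+\gamma^{1/q}\sqrt{kn}\big\}\Big),$$
where $\gamma^{1/q}$ is read as $0$ when $k=1$.

The lower bound follows from Propositions 5.1 and 5.2. We prove the upper bound in Appendix A.3 and outline it here.

We construct environments in which one question has effort $\gamma$ and its reliability is correlated with a high-degree statistic of the others. Alice must not gain by guessing on that question. This forces each tail probability, as a function of effort, to be locally close to a polynomial of degree $q+1$. Such a function cannot rise quickly, and monotonicity slows it further near $0$ and $1$. Integrating over all thresholds bounds the sensitivity.

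The theorem also shows that a small floor helps a great deal. For $\gamma=1/n$, the independence needed for sensitivity of order $\sqrt n$ falls from $\Theta(\sqrt n)$ to $\Theta(\log n/\log\log n)$.

**Remark 5.4.** For $\gamma=0$, our upper bounds need neither unequal efforts nor question-specific strategies. They hold in the model of [19], over all effort levels, with only the independence assumption weakened. See the end of Appendix A.3.

## 6 Dependency Graphs

A designer often knows which questions may be related. Let $G$ be the resulting graph, and write $\delta^*(G)=\delta^*(\mathcal I_G,0)$. Let $\alpha$ be its independence number and $\bar\chi$ the least number of cliques that partition its vertices.

Every $\alpha$-wise independent environment lies in $\mathcal E(\mathcal I_G,0)$. Hence (2) and Theorem 5.3 give
$$\Omega(\sqrt\alpha)\le\delta^*(G)\le O(\alpha).\tag{3}$$
We show that both ends occur.

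**Proposition 6.1.** For every graph, $\delta^*(G)\le\sqrt{\bar\chi/((e_+-e)(e-e_-))}$.

*Proof.* Partition the questions into $\bar\chi$ cliques, and set $u_j=v_i$ for all $j$ in the $i$-th clique. By Proposition 4.3, each $g_t$ is then affine in each $v_i$. So $S(e)$ has the same law as the output of the following experiment. Draw independent $V_1,\dots,V_{\bar\chi}\in\{e_-,e_+\}$ with mean $e$. Then run the mechanism on independent reports with law $J_{V_i}$ in the $i$-th clique.

Only the first stage depends on $e$, and each $V_i$ has Fisher information $1/((e_+-e)(e-e_-))$. The Cramér–Rao inequality gives the claim. ∎

A graph is *perfect* if $\bar\chi=\alpha$ in each of its induced subgraphs. By [9], this agrees with the usual definition. Perfect graphs arise when

- questions are grouped by passage (disjoint cliques),
- questions concern overlapping segments of a text (interval graphs), or
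- questions compare responses from two models and are adjacent when they share a response (line graphs of bipartite graphs).

On perfect graphs, Proposition 6.1 gives $\delta^*(G)=\Theta(\sqrt\alpha)$ for every $J$. For symmetric $J$ the bound is exact, and exactness characterizes these graphs.

**Theorem 6.2.** Fix $c\ge2$. The following are equivalent.

1. $G$ is perfect.
2. For every induced subgraph $G'$, every symmetric $J$ and every $e\in(0,1)$, partition rounding on a maximum independent set of $G'$ has sensitivity exactly $\delta^*(G')$.

The proof is in Appendix A.4. In a minimal imperfect graph, no pattern of disagreements meets every maximum independent set exactly once. This leaves room to penalize an isolated disagreement more steeply.

**Theorem 6.3.** For a uniformly random graph on $n$ vertices, $\delta^*(G)=\Theta(\alpha)$ with probability tending to $1$.

The proof, in Appendix A.5, imitates polynomial rounding using only the monomials that $G$ permits.

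## 7 Conclusion and Future Work

SD-truthfulness depends on independence in a way that ordinary truthfulness does not. We have determined this dependence up to constants for $k$-wise independent questions and identified the graphs on which partition rounding is exactly optimal.

Our constants are not optimized, and heavy-tailed rounding is tuned to a target effort. The upper bounds for graphs assume $\gamma=0$. It remains open to find $\delta^*(G)$ for every graph and to determine how it grows with an effort floor.

## A Additional Proofs

### A.1 The Individual Score

*Proof of Lemma 3.2.* Work in $L^2(M^b)$. The function $r_x(y)=\Delta(x,y)/M(x,y)$ is nonzero and has mean zero. Let $\hat r_x=r_x/\|r_x\|$. Set $s(x,y)=b_0+b_1\hat r_x(y)$, with $b_1>0$ and $b_0$ chosen so that $s$ has minimum $0$ and maximum $1$. For symmetric $J$, this is output agreement. In general, $p'=b_1\sum_xM^a(x)\|r_x\|>0$ and
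$$\mathbb E_{J_u}\ell=ub_1\sum_{x,x'}M^a(x)\|r_x\|\Pr[\theta_j(x)=x']\big(1-\langle\hat r_x,\hat r_{x'}\rangle\big).$$
Let $\varepsilon$ be the sum of $\Pr[\theta_j(x)=x']$ over pairs with $\hat r_x\ne\hat r_{x'}$. There are finitely many such pairs, so the display is at least $\beta u\varepsilon$ for some $\beta>0$ depending only on $J$. Also, $\|\ell\|_\infty\le\varepsilon$. ∎

### A.2 Heavy-Tailed Rounding

*Proof of Proposition 5.2.*

**A remainder bound.** The numerator of $f$ vanishes at $\pm i$, so $f$ is entire, and $|f(z)|\le C\exp(|\operatorname{Im}z|)/(1+|z|^2)$. For real $v$, we have $f(v)\ge1/(C(1+v^2))$. Since $1+v^2\le2(1+|z|^2)(1+|z-v|^2)$, it follows that
$$|f(z)|\le C\exp(|\operatorname{Im}z|)\,(1+|z-v|^2)\,f(v).\tag{4}$$
Cauchy's estimate on the circle of radius $2q$ bounds the Taylor coefficients of $f$ at $v$ by $|a_i|\le C^qf(v)(2q)^{-i}$. Let $R(x)=f(v+x)-\sum_{i<q}a_ix^i$. We claim that
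$$|R(x)|\le(C|x|/q)^qf(v)\qquad\text{for all real }x.\tag{5}$$
For $|x|\le q$, sum the geometric tail of the Taylor series. For $|x|>q$ and $i<q$, we have $|a_ix^i|\le C^q2^{-i}(|x|/q)^qf(v)$. In this range, (4) and $q\ge2$ also give $f(v+x)\le Cq^2(|x|/q)^qf(v)$. This proves (5).

**Truthfulness.** Fix an environment and a strategy. It suffices to show that switching one question $j$ to truth-telling does not lower $\Pr[S=1]$, since we can switch the questions one at a time.

Let $V=\frac1n\sum_{i\ne j}Z_i$ and $\zeta=(V-\mathbb EV)/\sigma$. Let $\ell$ be the loss of $\theta_j$. As $f$ is even, the gain from switching is
$$\int_{v_0}^{v_0+1/(n\sigma)}\mathbb E\big[\ell(W_j)f(v+\zeta)\big]\,dv,\qquad v_0=\frac{\mathbb EV-p(e)}\sigma .$$
We show that the integrand is nonnegative for every $v$.

The first $q$ moments of $\zeta$ are the same as for independent bits. Hence $\mathbb E\zeta^2\le1/4$. Since $q$ is even, Hoeffding's inequality also gives $\mathbb E|\zeta|^q\le(Cq/(n\sigma^2))^{q/2}$.

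With probability at least $3/4$ we have $|\zeta|\le1$, so $\mathbb Ef(v+\zeta)\ge f(v)/C$. By Lemma 3.2,
$$\mathbb E\ell(W_j)\cdot\mathbb Ef(v+\zeta)\ge\gamma\|\ell\|_\infty f(v)/C .$$
For $i<q$, each term of $\zeta^i$ involves at most $q-1$ other questions and is therefore independent of $W_j$. Only the remainder contributes to the covariance, and (5) yields
$$\big|\operatorname{Cov}(\ell(W_j),f(v+\zeta))\big|\le2\|\ell\|_\infty\mathbb E|R(\zeta)|\le2\|\ell\|_\infty f(v)\Big(\frac C{\sigma\sqrt{qn}}\Big)^q\le2\gamma\|\ell\|_\infty f(v)\Big(\frac C{C_0}\Big)^q .$$
For a large constant $C_0$, the product of the means is at least this large. So the integrand is nonnegative.

**Sensitivity.** With the threshold held fixed and $B\sim\mathrm{Bin}(n-1,p(e))$, the derivative of the mean score is
$$p'n\,\mathbb E\int_{(B/n-p(e))/\sigma}^{((B+1)/n-p(e))/\sigma}f(v)\,dv .$$
With probability at least $3/4$, the interval of integration lies in $[-2,2]$. The derivative is thus $\Omega(1/\sigma)$, while $\operatorname{std}S\le1/2$. ∎

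### A.3 The Upper Bound

*Proof of Theorem 5.3.* Fix an SD-truthful mechanism and a threshold $t$. Let $\Psi(w)$ be the probability that $S>t$ given the reports $w$. For a signed measure $\nu$, write $\nu(\varphi)=\int\varphi\,d\nu$. Define
$$g(u)=J_u^{\otimes n}(\Psi),\qquad\pi_u=J_u^{\otimes(n-1)},\qquad D_j(w_{-j})=\sum_{w_j}\Delta(w_j)\Psi(w).$$
Then $g'(u)=\sum_j\pi_u(D_j)$. Set $r=\min\{e/2,1-e\}/6$. In tensor products below, the first factor is question $j$.

Our goal is the inequality
$$g'(e)\le C\big(k+\gamma^{1/q}\sqrt{kn}\big)\min\{g(e),1-g(e)\}^{2/3}.\tag{6}$$
It implies the theorem as follows. The derivative of $\mathbb ES$ is the integral of $g'(e)$ over $t\in\mathbb R$. By Chebyshev's inequality,
$$\int_{\mathbb R}\min\{g(e),1-g(e)\}^{2/3}dt\le\int_{\mathbb R}\min\Big\{1,\frac{\operatorname{Var}S}{(t-\mathbb ES)^2}\Big\}^{2/3}dt=8\operatorname{std}S .$$
Together with (1), this gives the upper bound.

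**Step 1: consequences of guessing.** Comparing truth-telling with guessing on question $j$ shows that
$$M\otimes\lambda+\Delta\otimes\nu\ \text{ is an environment}\quad\Longrightarrow\quad\nu(D_j)\ge0.\tag{7}$$
Let $u\in[e/2,1]$. The environment $J\otimes\pi_u$ gives $\pi_u(D_j)\ge0$, so $g'(u)\ge0$.

A function has *degree at most $d$* if it is a sum of functions of at most $d$ questions each. Call a law $\lambda$ on the other $n-1$ questions *$u$-admissible* if it agrees with $\pi_u$ on all functions of degree at most $k$.

Choose $\kappa\in(0,1)$ with $\kappa e_-+(1-\kappa)e_+=1$. If $\lambda$ is $u$-admissible, then
$$\kappa J_{e_-}\otimes\lambda+(1-\kappa)J_{e_+}\otimes\pi_u$$
agrees with $J\otimes\pi_u$ on every $k$ questions, so it is an environment. Since $e_-<0$, (7) gives
$$\lambda(D_j)\le C\pi_u(D_j).\tag{8}$$

This settles $k=1$. For $|u-e|\le r$, the law $\frac12(\pi_e+\pi_{2u-e})$ is $u$-admissible and $\pi_{2u-e}(D_j)\ge0$. Hence $g'(e)\le Cg'(u)$. Integrating over $[e-r,e]$ and over $[e,e+r]$ gives $g'(e)\le C\min\{g(e),1-g(e)\}$, which implies (6).

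Now let $k\ge2$. We may take $k=q+1$, since increasing $k$ only shrinks the class of environments. By (1), we may also assume $q\le\sqrt n/2$.

**Step 2: a differential inequality.** Fix $j$ and $u$ with $|u-e|\le2r$. Norms in this step are taken under $\pi_u$. Let $E_i$ be the $i$-th elementary symmetric polynomial in the centered variables $\Delta(w_l)/J_u(w_l)$, $l\ne j$. Then
$$\pi_v=\sum_i(v-u)^iE_i\,\pi_u .$$
Each $E_i$ is orthogonal to all functions of lower degree. For $i\le q$,
$$\|E_i\|_2^2\le\tbinom{n-1}iC^i\le(Cn/q)^q .$$
Define the signed measures
$$\pi^*=(q/r)^q\sum_{i=0}^q(-1)^{q-i}\tbinom qi\,\pi_{e+ir/q},\qquad\nu=q!\,E_q\,\pi_u-\pi^* .$$
If $\varphi$ has degree at most $q$, then $v\mapsto\pi_v(\varphi)$ is a polynomial of degree at most $q$. Its $q$-th derivative equals its normalized $q$-th difference, so $\nu(\varphi)=0$.

We next find an admissible law that dominates a multiple of $|\nu|$. We use the hypercontractive inequality [12, Theorem 10.21]. On a finite product space whose coordinate outcomes all have probability at least $p_{\min}$, a function of degree at most $d$ satisfies $\|\varphi\|_4\le(\sqrt3\,p_{\min}^{-1/4})^d\|\varphi\|_2$. Combined with Hölder's inequality $\|\varphi\|_2^3\le\|\varphi\|_1\|\varphi\|_4^2$, it gives $\|\varphi\|_2\le C^d\|\varphi\|_1$.

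Let $\varphi\ge0$ have degree at most $q+1$. By Cauchy–Schwarz,
$$\pi_u(|E_i|\varphi)\le(Cn/q)^{q/2}\pi_u(\varphi)\qquad(i\le q).$$
For $v\in[e,e+r]$, the measure $\pi_{2u-v}$ is nonnegative, and adding it cancels the odd terms, including $i=q+1$. Thus
$$\pi_v(\varphi)\le\pi_v(\varphi)+\pi_{2u-v}(\varphi)=2\sum_{i\le q,\ i\text{ even}}(v-u)^i\pi_u(E_i\varphi)\le(Cn/q)^{q/2}\pi_u(\varphi).$$
The coefficients of $\pi^*$ have absolute sum $(2q/r)^q$, and $q!\le q^q$. Therefore
$$|\nu|(\varphi)\le\Gamma\,\pi_u(\varphi),\qquad\Gamma=(Cqn)^{q/2}.$$

So the functional $\pi_u-|\nu|/\Gamma$ is nonnegative on all nonnegative functions of degree at most $q+1$. By Farkas' lemma, it agrees on functions of degree at most $q+1$ with some nonnegative measure $\lambda'$. Then $\lambda=\lambda'+|\nu|/\Gamma$ is $u$-admissible and satisfies $|\nu|\le\Gamma\lambda$.

Let $\rho=\min\{-e_-,e_+-1\}$ and consider
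$$J_\gamma\otimes\lambda\ \pm\ (\rho/\Gamma)\,\Delta\otimes\nu .$$
For each $w_{-j}$, this equals $\lambda(w_{-j})J_v$ for some $v$ with $|v-\gamma|\le\rho$, so it is nonnegative. The second term has zero marginal on every $q+1$ questions, because $\Delta$ has total mass zero and $\nu$ vanishes in degree at most $q$. Both signs therefore give environments. By (7) and (8),
$$|\nu(D_j)|\le(\gamma\Gamma/\rho)\,\lambda(D_j)\le C\gamma\Gamma\,\pi_u(D_j).$$
Sum over $j$, and note that $b=\sum_j\pi^*(D_j)$ does not depend on $u$. We obtain
$$|g^{(q+1)}(u)-b|\le L^qg'(u)\quad\text{for }|u-e|\le2r,\qquad L=C\gamma^{1/q}\sqrt{qn}.\tag{9}$$

**Step 3: low-order derivatives.** Let $\Lambda=q+L$ and $h=rq/\Lambda$, so that $h\le r$ and $hL\le q/3$. For $|u-e|\le r$, define
$$Q(v)=\sum_{i\le q}\frac{g^{(i)}(u)}{i!}(v-u)^i+\frac b{(q+1)!}(v-u)^{q+1}.$$
For $|v-u|\le h$, Taylor's formula with integral remainder, (9) and $g'\ge0$ give
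$$|g(v)-Q(v)|\le\frac{(hL)^q}{q!}\,|g(v)-g(u)|\le1 .$$
Hence $|Q|\le2$ on $[u-h,u+h]$.

Bernstein's inequality states that a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ has derivative at most $d/\sqrt{1-x^2}$ in absolute value at $x$. Applying it on three nested intervals gives $|Q'(u)|\le C\Lambda$ and $|Q'''(u)|\le C\Lambda^3$.

We have $g'(u)=Q'(u)$. If $q\ge4$, then $g'''(u)=Q'''(u)$. If $q=2$, these two values differ by at most $L^2g'(u)$, by (9). In both cases,
$$0\le g'\le C\Lambda\quad\text{and}\quad|g'''|\le C\Lambda^3\qquad\text{on }[e-r,e+r].$$

**Step 4: using monotonicity.** Assume $g'(e)>0$, since (6) is otherwise trivial. Choose $T=C\Lambda^3$ large enough that $|g'''|\le T$ on $[e-r,e+r]$ and $x=\sqrt{g'(e)/T}\le r$. Then
$$0\le g'(e\pm x)\le\tfrac32g'(e)\pm xg''(e),$$
so $|g''(e)|\le3g'(e)/(2x)$. For $|y|\le x/4$, it follows that
$$g'(e+y)\ge\big(1-\tfrac38-\tfrac1{32}\big)g'(e)\ge\tfrac12g'(e).$$
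Integrating on either side of $e$ gives $\min\{g(e),1-g(e)\}\ge xg'(e)/8$. This rearranges to
$$g'(e)\le4T^{1/3}\min\{g(e),1-g(e)\}^{2/3},$$
which is (6). ∎

*Proof of Remark 5.4.* In the proof of Proposition 4.3, set all outside efforts to zero and let Alice guess on every question. This still shows that the coefficient of each $U\notin\mathcal I$ vanishes, which is all that Proposition 6.1 uses. For $\mathcal I_k$, it shows that $g$ has degree at most $k$.

Guessing on each question with a common probability simulates any lower common effort, so $g$ is nondecreasing on $[0,1]$. Thus (9) holds with $L=0$, taking $q=2$ if $k=1$. Steps 3 and 4 then apply unchanged. ∎

### A.4 Perfect Graphs

*Proof of Theorem 6.2.*

**Sufficiency.** For symmetric $J$, the agreement probability satisfies $p(e_-)=0$ and $p(e_+)=1$. Hence
$$(e_+-e)(e-e_-)=p(e)(1-p(e))/(p')^2 .$$
When $\bar\chi=\alpha$, the bound of Proposition 6.1 equals (2) with $|I|=\alpha$.

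**Necessity.** Suppose that $G$ is not perfect, and let $G'$ be a minimal imperfect induced subgraph. Let it have $n'$ vertices, independence number $\alpha$ and clique number $\omega$. We use two classical facts.

- We have $\alpha\ge2$ and $n'=\alpha\omega+1$ [9].
- There are exactly $n'$ maximum independent sets, and each vertex lies in exactly $\alpha$ of them [14].

If a set $D$ met every maximum independent set exactly once, double counting would give $\alpha|D|=\alpha\omega+1$. So no such set exists.

Let $\varepsilon=c^{-\alpha}/\alpha$ and $\eta=\varepsilon/n'$. For each maximum independent set $I$, define
$$h_I(z)=\prod_{j\in I}z_j+\varepsilon\,\mathbf 1[z\text{ has at least two zeros in }I],$$
and let $h$ be the average of these functions. For every $z$, some $I$ contains a number of zeros other than one. Hence $\eta\le h\le1$. Award the score $1$ with probability $(h(Z)-\eta)/(1-\eta)$, and $0$ otherwise.

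The score is binary, so SD-truthfulness follows if truth-telling maximizes every $\mathbb Eh_I(Z)$. The bits in $I$ are independent, and their truthful means are at least $1/c$. A deviation lowers these means by amounts $d_j\ge0$. The expected product then falls by at least $c^{-\alpha}\max_{j\in I}d_j$. By coupling, the second term rises in expectation by at most $\varepsilon\sum_{j\in I}d_j$, which is no larger. So the mechanism is SD-truthful.

Let $x=1-p(e)$. For i.i.d. questions, $\Pr[S=0]$ is a fixed polynomial in $x$ of the form $\alpha x/(1-\eta)+O(x^2)$. Therefore
$$\delta(e)^2=\frac{(p')^2\alpha}{(1-\eta)x}\,(1+O(x)).$$
Partition rounding has squared sensitivity $(p')^2\alpha/(x(1-x))$. When $a$ and $e$ are close to $1$, $x$ is small and the new mechanism is strictly more sensitive. ∎

### A.5 Random Graphs

*Proof of Theorem 6.3.* By (3), only the lower bound is needed. Let $A$ be the adjacency matrix of the complement of $G$. With probability tending to $1$, the following hold.

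- We have $\alpha\le3\log_2n$, by a union bound.
- The operator norm of $2A-\mathbf 1\mathbf 1^{\top}$ is $O(\sqrt n)$ [7].
- Any $l\le\frac12\log_2n$ vertices have at most $2n/2^l$ common $A$-neighbors, by Chernoff's inequality and a union bound.

Let $k=\lfloor\varepsilon\log_2n\rfloor$ for a small absolute constant $\varepsilon>0$. For a vector $z$, write $\bar z$ for its average and $z^j$ for the vector $(2A_{ji}z_i)_i$. Define
$$U_d(z)=2^{\binom d2}\frac{d!}{n^d}\sum_{I\in\mathcal I_G,\ |I|=d}\ \prod_{i\in I}z_i .$$
Differentiation and homogeneity give, for $d\ge1$,
$$n\,\partial_jU_d(z)=d\,U_{d-1}(z^j),\qquad U_d(z)=\frac1n\sum_jz_jU_{d-1}(z^j).\tag{10}$$

**Approximating powers of the average.** Let $\mathcal Z_l$ consist of the vectors in $[0,2^l]^n$ supported on the common $A$-neighbors of some $l$ distinct vertices. In particular, $\mathcal Z_0=[0,1]^n$.

Let $z\in\mathcal Z_l$ with $l\le k$. Then $\bar z\le2$, and $z^j\in\mathcal Z_{l+1}$ whenever $z_j>0$ or $l=0$. The operator norm bound gives
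$$\frac1n\sum_j\big|\overline{z^j}-\bar z\big|\le C2^k/\sqrt n .$$
Let $\eta_d$ be the supremum of $|U_d(z)-\bar z^{\,d}|$ over $z\in\mathcal Z_l$ and $l\le k-d$. Then $\eta_0=0$. The function $v^{d-1}$ is $k2^k$-Lipschitz on $[0,2]$, so (10) gives
$$\eta_d\le2\eta_{d-1}+Ck8^k/\sqrt n .$$
Hence $\eta_d\le C^k/\sqrt n$ for all $d\le k$.

**The mechanism.** Take $K$, $F$ and $\xi$ from Section 5.1 for this $k$. By Chebyshev's inequality, $K$ has mass at least $3/4$ on $[-2\xi,2\xi]$. So some $t$ within $2\xi$ of $p(e)$ satisfies $K(p(e)-t)\ge3/(16\xi)=\Omega(k)$. For large $n$, this $t$ lies in $[0,1]$. Let
$$Q(v)=\tfrac14\big(1+v+F(v-t)\big)=\sum_{d\le k}a_dv^d .$$
On $[0,1]$, $Q$ takes values in $[\frac14,\frac34]$. Lagrange interpolation at $k+1$ equally spaced points then gives $\sum_d|a_d|\le C^k$. Since the polynomial $K$ is a square, $Q'\ge\frac14$ on all of $\mathbb R$.

Set $H=\sum_da_dU_d$. For small enough $\varepsilon$, the estimates above and (10) show that, uniformly on $[0,1]^n$,
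$$H(z)=Q(\bar z)+o(1),\qquad n\,\partial_jH(z)=Q'\big(\overline{z^j}\big)+o(1).$$
So for large $n$, $H$ is increasing and takes values in $[0,1]$. By Lemma 4.1, the binary score that equals $1$ with probability $H(Z)$ is SD-truthful. The derivative of its mean is
$$p'\sum_dd\,a_d\,p(e)^{d-1}U_d(\mathbf 1)=p'\,Q'(p(e))+o(1)=\Omega(k),$$
and its standard deviation is at most $1/2$. Therefore $\delta^*(G)=\Omega(\log n)=\Omega(\alpha)$. ∎
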